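# NONUNIQUENESS IN QUASISTATIC CONTACT PROBLEMS WITH TRESCA FRICTION AT A CONSTANT LOADING RATE

Claude

*Autonomous unpublished manuscript*

This paper studies the state problem underlying topology optimization of quasistatic contact, namely the Signorini problem with Tresca friction for a homogeneous isotropic plane elastic body. The boundary is assumed to be smooth near the contact zone, which contains a straight segment and does not touch the traction-free boundary. For every positive friction bound we construct a smooth initial state and a smooth body force, affine in time, for which the problem has a continuum of solutions. The same data work for all designs that agree near the contact zone. For these data the model does not determine the topological derivative of the normal contact stress functional: by selecting solutions, it can be given any value. Finite element models with nodal contact conditions and affine loads have at most one solution, so the effect belongs to the continuum.

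**Keywords:** quasistatic contact problem, Signorini condition, Tresca friction, nonuniqueness, topological derivative.

## 1. Introduction

Consider an elastic body in unilateral contact with a rigid foundation, and a shape functional depending on its state. The topological derivative measures the response of the functional to the nucleation of a small hole (Sokołowski and Żochowski, 1999; 2005). Myśliński (2012) proposed to use it for reducing the normal contact stress in quasistatic contact. The definition requires the domain to determine the state. For this reason he replaces Coulomb friction by Tresca friction and states that the resulting problem is uniquely solvable.

There are good reasons to expect this. The elastic energy is uniformly convex, the dissipation does not depend on the state, and each implicit time step has exactly one solution. For bilateral contact the evolution is indeed unique (Duvaut and Lions, 1972; Han and Sofonea, 2002). In the unilateral problem, however, one nonsmooth law involves the displacement and the other its rate. The usual monotonicity argument then fails, and the uniqueness theory of Mielke and Theil (2004) for smooth energies does not cover the Signorini constraint.

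The closest counterexamples concern state-dependent friction bounds. For Coulomb friction, the existence of quasistatic solutions is studied by Andersson (2000), Rocca and Cocu (2001) as well as Ballard and Iurlano (2025). Hild (2003) found multiple static solutions for a large friction coefficient. Ballard (1999) showed on a discrete system that quasistatic uniqueness can fail for an arbitrarily small coefficient, and Brokate *et al.* (2004) gave a counterexample for quasivariational sweeping processes. In discrete contact systems, nonuniqueness at small friction is associated with loads that oscillate infinitely often, and analyticity in time is the standard remedy (see Andersson and Klarbring, 2001, and, for dynamics, Ballard and Basseville, 2005; Charles and Ballard, 2014).

This paper shows that the quasistatic Signorini problem with Tresca friction is not uniquely solvable, and that no regularity of the load in time restores uniqueness. For a homogeneous isotropic plane body satisfying the geometric assumptions (A1)–(A2) below, a suitable force $f_0+tf_1$ with $f_0,f_1\in C^\infty$ produces a continuum of solutions. We know of no earlier counterexample for this model of an elastic continuum, even with general loads.

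The proof has two ingredients. The first is a pair of competing states. Under a suitable oscillating stress field, either of two small boundary zones can slip while the other is held by intermittent contact with the foundation. The second is a way of producing this field from an affine load. Finitely many auxiliary slip zones grow monotonically, and their fronts convert spatial oscillations of the data into oscillations in time.

Section 2 formulates the problem and the main result. Section 3 contains the construction, and Section 4 treats finite-dimensional models.

The following notation is used. A dot denotes the time derivative, and a prime on a function of $x\in\mathbb R$ denotes the derivative in $x$. The Hilbert transform is $Hz(x)=\pi^{-1}\,\mathrm{p.v.}\!\int z(y)(x-y)^{-1}\,\mathrm dy$, and $\Lambda z=Hz'$ is the square root of $-\mathrm d^2/\mathrm dx^2$. Thus $\Lambda Hz=-z'$. For an interval $I$, the space $\tilde H(I)$ consists of the functions in $H^{1/2}(\mathbb R)$ supported in $\bar I$. The positive part of a quantity is denoted by $(\cdot)^+$.

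## 2. Problem formulation

Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $\Gamma_0$ and $\Gamma_2$ be disjoint, nonempty, relatively open subsets of $\partial D$ with finitely many components. The body is clamped on $\Gamma_0$, and contact may occur on $\Gamma_2$. We assume the following:

- **(A1)** There is an open set $\mathcal N\supset\bar\Gamma_2$ such that $\partial D\cap\mathcal N$ is of class $C^\infty$ and is contained in $\bar\Gamma_0\cup\bar\Gamma_2$.
- **(A2)** $\Gamma_2$ contains a straight segment.

One example is a wheel clamped at the hub whose smooth rim $\Gamma_2$ has a flat spot. Another is a smooth body with a straight contact zone between two clamped arcs.

The class $\mathcal U$ of designs consists of all Lipschitz domains $\Omega\subset D$ such that $\Omega\cap\mathcal N=D\cap\mathcal N$ and $\Gamma_0\subset\partial\Omega$. The remaining boundary $\Gamma_1=\partial\Omega\setminus(\bar\Gamma_0\cup\bar\Gamma_2)$ is free of traction. The stress is

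$$\sigma(u)=\lambda(\operatorname{div}u)\,\mathrm{Id}+\mu(\nabla u+\nabla u^{\top}),\qquad \mu>0,\quad\lambda+\mu>0,$$

with constant $\lambda,\mu$. Let $n$ be the outward normal and $\mathbf t=(-n_2,n_1)$. The subscripts $N$ and $T$ denote components along $n$ and $\mathbf t$. For a constant friction bound $g>0$ and $0\le t\le\mathcal T$, the contact problem reads

$$-\operatorname{div}\sigma(u)=f\ \text{ in }\Omega,\qquad u(0)=u_0,\tag{1}$$

$$u=0\ \text{ on }\Gamma_0,\qquad\sigma(u)n=0\ \text{ on }\Gamma_1,\tag{2}$$

$$u_N\le0,\quad\sigma_N\le0,\quad u_N\sigma_N=0\ \text{ on }\Gamma_2,\tag{3}$$

$$|\sigma_T|\le g,\quad\sigma_T\dot u_T+g|\dot u_T|=0\ \text{ on }\Gamma_2.\tag{4}$$

Throughout the paper, $f=f_0+tf_1$.

**2.1. Variational formulation.** Put

$$\mathcal V=\{z\in H^1(\Omega;\mathbb R^2):z=0\text{ on }\Gamma_0\},\qquad K=\{z\in\mathcal V:z_N\le0\text{ on }\Gamma_2\},$$

and $\mathcal A(u,z)=\int_\Omega\sigma(u):\nabla z$. A *solution* of (1)–(4) is a Lipschitz map $u:[0,\mathcal T]\to K$ with $u(0)=u_0$ and the following properties. For each $t$ there is $\tau(t)\in L^\infty(\Gamma_2)$ with $|\tau|\le g$ and

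$$\mathcal A(u,z-u)\ge\int_\Omega f\cdot(z-u)+\int_{\Gamma_2}\tau(z_T-u_T),\qquad\forall z\in K.\tag{5}$$

Moreover, for almost all $t$,

$$\tau\dot u_T+g|\dot u_T|=0\quad\text{a.e. on }\Gamma_2.\tag{6}$$

Here $\tau=\sigma_T$. The function $s\mapsto\langle\sigma_N(t),u_N(s)\rangle$ is minimal at $s=t$, so $\langle\sigma_N,\dot u_N\rangle=0$ for almost all $t$. Hence a solution also satisfies the usual inequality with the test functions $z-\dot u$, $z\in K$.

Given times $0<t_0<t_1<\dots$ ending at $\mathcal T$ and an initial slip $w^{-1}\in L^1(\Gamma_2)$, the implicit scheme defines $u^k\in K$ and $|\tau^k|\le g$ by (5) at $t=t_k$ together with

$$\tau^k(w^k-w^{k-1})+g|w^k-w^{k-1}|=0,\qquad w^k=u^k_T.\tag{7}$$

Each step is a strictly convex minimization problem and has a unique solution.

**Lemma 1.** *Let $u_0\in K$ satisfy $u_{0T}=0$ on $\Gamma_2$, and (5) at $t=0$ with some $|\tau|\le g$.*

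*(i) Each $u^k$ depends continuously on $w^{-1}\in L^1(\Gamma_2)$.*

*(ii) If $t_0$, the step size and $\|w^{-1}\|_{L^1}$ tend to zero, a subsequence of the interpolants converges in $\mathcal V$, for every $t$, to a solution of (1)–(4).*

*Proof.* If $(u,\tau)$ and $(\tilde u,\tilde\tau)$ satisfy (5) at times $t$ and $\tilde t$, then

$$\mathcal A(u-\tilde u,u-\tilde u)\le(t-\tilde t)\int_\Omega f_1\cdot(u-\tilde u)+\int_{\Gamma_2}(\tau-\tilde\tau)(u_T-\tilde u_T).\tag{8}$$

If they also satisfy (7) with previous slips $w$ and $\tilde w$, the last integral is at most $2g\|w-\tilde w\|_{L^1}$. This proves (i). Every state satisfies (7) with its own slip as the previous one. Therefore $\|u^k-u^{k-1}\|\le C(t_k-t_{k-1})$, and $u^0\to u_0$ in the situation of (ii).

Extend the interpolants by $u^0$ to $[0,t_0]$. Along a subsequence, the piecewise affine and piecewise constant interpolants converge weakly, for every $t$, to the same Lipschitz map $u$. The convergence is strong by (8) and the compactness of the trace.

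Let $\chi$ be a cutoff function near $\bar\Gamma_2$ and extend $\mathbf t$ smoothly. Testing (5) with $u^k\pm\chi(z\cdot\mathbf t)\mathbf t$, $z\in\mathcal V$, shows that the multipliers converge strongly in $\mathcal V'$ for every $t$. Thus (5) holds in the limit. Summing (7) and using weak lower semicontinuity, we get $\int_0^{\mathcal T}\!\int_{\Gamma_2}(\tau\dot u_T+g|\dot u_T|)\le0$. The integrand is nonnegative, which gives (6). ■

**2.2. Topology optimization problem and main result.** The shape functional of Myśliński (2012) is the weighted normal contact stress

$$J_\phi(u(t))=\langle\sigma_N(u(t)),\phi_N\rangle_{\Gamma_2},$$

where the weight satisfies $\phi_1,\phi_2\le0$ and $\|\phi\|_{H^1(D)}\le1$. Its topological derivative at $x_0$ is defined as

$$\lim_{\rho\to0^+}\frac{J_\phi(u_\rho(t))-J_\phi(u(t))}{\pi\rho^2},\tag{9}$$

where $u$ and $u_\rho$ are the states in $\Omega$ and $\Omega_\rho=\Omega\setminus\overline{B(x_0,\rho)}$.

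**Theorem 1.** *Assume (A1)–(A2), and let $g,\mathcal T>0$. There exist $f_0,f_1,u_0$ and a weight $\phi$, all in $C^\infty(\bar D;\mathbb R^2)$ and supported in $\mathcal N$, and constants $c_0,\gamma_0>0$ such that the following holds for every $\Omega\in\mathcal U$.*

*(i) The problem (1)–(4) with $f=f_0+tf_1$ has two solutions $u_+$ and $u_-$ with*

$$J_\phi(u_-(t))=0,\qquad J_\phi(u_+(t))\le-c_0e^{-\gamma_0/t},\qquad0<t\le\mathcal T.$$

*(ii) For each $t\in(0,\mathcal T]$, every number in $[-c_0e^{-\gamma_0/t},0]$ equals $J_\phi(u(t))$ for some solution $u$.*

Thus no change of the design outside $\mathcal N$ removes the nonuniqueness.

**Corollary 1.** *Take the data of Theorem 1, $\Omega\in\mathcal U$, $x_0\in\Omega\setminus\bar{\mathcal N}$ and $t\in(0,\mathcal T]$. There is a solution $u$ in $\Omega$ such that every value in $[-\infty,+\infty]$ is the limit (9) for a suitable choice of solutions $u_\rho$.*

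*Proof.* Choose $u$ so that $J_\phi(u(t))$ is the midpoint of the interval in (ii). For small $\rho$ we have $\Omega_\rho\in\mathcal U$, so $J_\phi(u_\rho(t))$ can be prescribed anywhere in the same interval. ■

## 3. Construction of the solutions

**3.1. Reduction to the contact boundary.** Put

$$\beta=\frac{\mu}{\lambda+2\mu}\in(0,1),\qquad\beta_1=1-\beta^2,$$

and choose the unit of stress so that $2\mu/(1+\beta)=1$. Choose coordinates and $r_0>0$ such that $B(0,4r_0)\subset\mathcal N$ and $D\cap B(0,4r_0)$ is the upper half-disc, with its diameter in $\Gamma_2$.

Let $U=(v,w)\in\tilde H(-r_0,r_0)^2$. Denote by $E_\Omega U$ the equilibrium field without body force that has $(-u_N,u_T)=(v,w)$ on the diameter, vanishes on the rest of $\Gamma_0\cup\Gamma_2$ and is free of traction on $\Gamma_1$. Let $AU=(-\sigma_N,\sigma_T)$ be its pressure and shear on $\Gamma_2$. Write

$$\|U\|_*=\sup\Big\{\int U\cdot\varphi:\ \|\varphi\|_{C^1(\mathbb R)}\le1\Big\}.$$

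**Lemma 2.** *On $[-2r_0,2r_0]$ we have*

$$AU=(\Lambda v+\beta w',\ \Lambda w-\beta v')+QU,\qquad\|QU\|_{C^5}\le C\|U\|_*.\tag{10}$$

*On the rest of $\Gamma_2$, $|AU|\le C\|U\|_*$. The constant does not depend on $\Omega\in\mathcal U$.*

*Proof.* For the half-plane, (10) holds with $Q=0$. This classical formula is checked on the decaying solutions

$$e^{i\xi x_1-\xi x_2}(i,-1),\qquad e^{i\xi x_1-\xi x_2}\Big[(i,1)-\frac{2(\lambda+\mu)}{\lambda+3\mu}\,\xi x_2\,(i,-1)\Big],\qquad\xi>0.$$

Let $E^0U$ be the half-plane extension of $U$. Let $\chi$ be a cutoff function supported in $B(0,3r_0)$ and equal to one near $\overline{B(0,2r_0)}$. The Poisson kernel is smooth away from its pole. Hence $E_\Omega U-\chi E^0U$ solves the Lamé system with homogeneous boundary conditions and a body force, supported in the half-disc, whose $C^j$ norms are at most $C_j\|U\|_*$.

Korn's inequality in the half-disc bounds the energy of this field by $C\|U\|_*^2$. By (A1), $\bar\Gamma_2$ is covered by finitely many smooth boundary patches, independent of $\Omega$, on which the field has zero Dirichlet data. Korn's inequality and elliptic regularity in these patches bound its traction in $C^5(\bar\Gamma_2)$ by $C\|U\|_*$. ■

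The construction takes place at a small scale $\delta\le1$. From now on $x=x_1/\delta$, and $U(x)$ stands for the boundary displacement $\delta U(x_1/\delta)$. Lemma 2 keeps its form, with $C$ replaced by $C\delta^2$.

**3.2. Scalar obstacle problems.** For an obstacle $\underline z\in\tilde H(I)$, let $S_I(\underline z,F)$ be the minimizer of $\frac12\langle\Lambda z,z\rangle+\langle F,z\rangle$ over $z\in\tilde H(I)$, $z\ge\underline z$. The double integral form of $\langle\Lambda\cdot,\cdot\rangle$ gives

$$\langle\Lambda\xi,\xi\rangle\le\langle\Lambda z,\xi\rangle\quad\text{for }\xi=(z-c)^+,\ \ z\in H^{1/2}(\mathbb R),\ \ c\ge0.\tag{11}$$

This implies the comparison principle: if $\bar z\in H^{1/2}(\mathbb R)$, $\bar z\ge\underline z$ on $\mathbb R$ and $\Lambda\bar z+F\ge0$ in $I$, then $S_I(\underline z,F)\le\bar z$. We call such a function $\bar z$ a *supersolution*.

The function $R_r=\sqrt{(r^2-x^2)^+}$ satisfies $\Lambda R_r=1$ in $(-r,r)$. For $r<\tilde r$, mollifying the profile of an intermediate radius gives a barrier

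$$b_{r,\tilde r}\in C_c^\infty(-\tilde r,\tilde r),\qquad R_r\le b_{r,\tilde r}\le R_{\tilde r},\qquad\Lambda b_{r,\tilde r}=1\ \text{ on }[-r,r].$$

If $|z|\le\theta$ and $z''\ge-\Theta$ on $\mathbb R$, then

$$|z'|\le2\sqrt{\theta\Theta},\qquad\Lambda z\le2\sqrt{\theta\Theta}.\tag{12}$$

The first bound follows from Taylor's inequality. The second follows from $\pi\Lambda z\le\int_0^\infty\min(\Theta,4\theta/h^2)\,\mathrm dh$.

We also use the local regularity theorem for the thin obstacle problem (Caffarelli, 1979; Caffarelli *et al.*, 2008), in the following form. Let $z\in H^{1/2}(\mathbb R)\cap L^\infty(\mathbb R)$ satisfy $z\ge\underline z$, $\Lambda z+F\ge0$ and $(z-\underline z)(\Lambda z+F)=0$ weakly in an interval $I$. Then, for some fixed $\alpha>0$ and every $I'\Subset I$,

$$\|z\|_{C^{1,\alpha}(I')}\le C(I',I)\big(\|z\|_{L^\infty(\mathbb R)}+\|\underline z\|_{C^3(I)}+\|F\|_{C^3(I)}\big).\tag{13}$$

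The estimates in the next lemma do not depend on the number of time steps. The translation argument for semiconvexity is standard for a single obstacle problem (see Silvestre, 2007).

**Lemma 3.** *Let $I=(-3r,3r)$, $0\le z_{-1}=\hat z_{-1}\in C_c^\infty(-r,r)$ and*

$$z_k=S_I(z_{k-1},F_k),\qquad\hat z_k=S_I(\hat z_{k-1},\hat F_k),\qquad F_k,\hat F_k\in C^2(\bar I).$$

*Let $\theta_k,\Theta_k\ge0$ be nondecreasing sequences, and $C_1=1+\|\Lambda b_{1,2}\|_\infty$. Assume that $z_{-1}''\ge-r\Theta_0$, $\operatorname{supp}\hat z_k\subset[-r,r]$ and*

$$|F_k-\hat F_k|\le\theta_k,\quad F_k''\le\Theta_k\ \text{ in }I,\qquad\Lambda\hat z_k+\hat F_k\ge C_1\theta_k\ \text{ for }r<|x|<3r.$$

*Then $\operatorname{supp}z_k\subset(-2r,2r)$, $|z_k-\hat z_k|\le2r\theta_k$ and $z_k''\ge-3r\Theta_k$.*

*Proof.* Put $b=r\,b_{1,2}(\cdot/r)$. We show by induction that $|z_k-\hat z_k|\le\theta_kb$. The function $\hat z_k+\theta_kb$ is a supersolution for the problem defining $z_k$. Also $\hat z_k=S_{(-r,r)}(\hat z_{k-1},\hat F_k)$, and $z_k+\theta_kb$ is a supersolution for this problem. The first two assertions follow, and hence $z_k=S_{(-2r,2r)}(z_{k-1},F_k)$.

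For $0<h<r$ and $\Theta_{-1}=\Theta_0$, put

$$\bar z_k=\tfrac12\big(z_k(\cdot+h)+z_k(\cdot-h)\big)+\tfrac12h^2\Theta_kR_{3r}.$$

Then $\bar z_{-1}\ge z_{-1}$, $\bar z_k\ge\bar z_{k-1}$, and $\Lambda\bar z_k+F_k\ge0$ in $(-2r,2r)$. Induction gives $\bar z_k\ge z_k$, which implies the last assertion. ■

**3.3. Two competing states.** The body will be detached from the foundation on most of an interval $O=(-L,L)$. Write $R=R_L$. The inverse $G$ of $\Lambda$ on $\tilde H(O)$ has the positive kernel

$$G(x,y)=\frac1\pi\log\frac{L^2-xy+R(x)R(y)}{L|x-y|},\qquad\partial_yG(x,y)=\frac{R(x)}{\pi R(y)(x-y)}.\tag{14}$$

For $w$ compactly supported in $O$, put $H_Lw=-G(w')=R\,H(w/R)$. By (10), $\beta H_Lw$ is the opening caused by the slip $w$ in the half-plane. The operator $H_L-H$ has the kernel

$$-\frac{x+y}{\pi R(y)(R(x)+R(y))}.\tag{15}$$

For $|x|,|y|\le L/2$, this kernel and its first four derivatives in $x$ are $O(1/L)$.

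Fix an even function $0\le z_0\in C_c^\infty(-1,1)$, $z_0\not\equiv0$. For $\ell\ge10$ put

$$z_\pm=\pm z_0(\cdot\mp\ell),\qquad Z_\pm^r=[\pm\ell-r,\pm\ell+r],\qquad Z_\pm=Z_\pm^5,\qquad Z=Z_+\cup Z_-.$$

In the next lemma, the state $+$ slips in $Z_+$ and touches the foundation in $Z_-$. The state $-$ does the opposite. Both are driven by the same field $(h_1,h_2)$.

**Lemma 4.** *For all sufficiently large $L\ge4\ell$ there exist $m>0$ and smooth functions $P_\pm,v_\pm,\tau_\pm,h_1,h_2$ of $(s,x)\in\mathbb R\times Z$, of period one in $s$, such that*

$$v_\pm=\beta H_Lz_\pm+GP_\pm+h_1,\qquad\tau_\pm=\Lambda z_\pm-\beta v_\pm'+h_2,\tag{16}$$

*and the following conditions hold:*

*(a) $P_\pm\ge0$ is supported in $Z_\mp^1$ and $\int P_\pm\,\mathrm dx\ge m$. Moreover, $v_\pm\ge0$, $v_\pm P_\pm=0$, and $v_\pm\ge m$ on $Z\setminus Z_\mp^1$.*

*(b) $\pm\tau_\pm\ge0$ on $Z_\pm$, $\ \pm\tau_\pm\ge m$ on $Z_\pm\setminus Z_\pm^1$, and $\mp\tau_\pm\ge m$ on $Z_\mp$.*

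*(c) There are finite decompositions $z_\pm=\sum_jz_{\pm,j}$ with smooth $\pm z_{\pm,j}\ge0$, and phases $s_{\pm,j}$, such that $\tau_\pm(s_{\pm,j},\cdot)=0$ on $\operatorname{supp}z_{\pm,j}$.*

*Proof.* The function $z=z_+-z_-$ is even and nonnegative. By (16), the differences $v_+-v_-$ and $\tau_+-\tau_-$ must be

$$Y=\beta H_Lz+G(P_+-P_-),\qquad\Delta=\Lambda z-\beta Y'.$$

We first choose the pressures so that $Y$ and $\Delta$ have suitable signs.

The function $Hz_0$ is negative and decreasing to the left of $\operatorname{supp}z_0$, and positive to the right of it. Its minimum $-c_1<0$ is therefore attained at some $x_*\in(-1,1)$. Since $Hz=Hz_0(\cdot-\ell)+Hz_0(\cdot+\ell)$, we have

$$Hz+c_1>0\ \text{ on }Z_+,\qquad Hz+c_1<0\ \text{ on }\Sigma,$$

where $\Sigma\subset\operatorname{int}Z_-^1$ is a small closed interval around $x_*-\ell$. Take a smooth $P^0\ge0$ supported in $\Sigma$ with integral one, and put $P^*=\pi\beta c_1P^0/\log L$. As $L\to\infty$, we have $GP^*\to\beta c_1$ and $H_Lz\to Hz$ uniformly on $Z$. For large $L$, the function

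$$Y^*=\beta H_Lz+GP^*$$

is thus positive on $Z_+$ and negative on $\Sigma$. Since $H_Lz$ is odd and $GP^*\ge0$, all pairs $(P_+,P_-)=(\theta P^*,0)$ with $0\le\theta\le1$ give $Y<0$ on $\Sigma$ and $Y>0$ on $-\Sigma$.

Fix $\bar x\in\operatorname{supp}z_+$. Take a smooth function $0\le P\le1$ supported in $(\bar x-r,\bar x)\Subset\operatorname{int}Z_+^1$ and equal to one on $[\bar x-r/2,\bar x-\tilde r]$. If $r$ is small, then $GP<\min_{Z_+}Y^*$ for every $\tilde r$. All pairs $(P^*,\theta P)$ then give $Y>0$ on $Z_+$ and $Y<0$ on $\Sigma$. By (14),

$$-(GP)'(\bar x)=\int\frac{R(y)P(y)}{\pi R(\bar x)(\bar x-y)}\,\mathrm dy\to+\infty\qquad\text{as }\tilde r\to0.$$

For small $\tilde r$, the pair $(P^*,P)$ therefore gives $\Delta<0$ near $\bar x$.

The reflection $(P_+,P_-)\mapsto(P_-(-\cdot),P_+(-\cdot))$ changes $Y$ into $-Y(-\cdot)$ and $\Delta$ into $\Delta(-\cdot)$. It provides analogous paths for the points of $\operatorname{supp}z_-$.

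By compactness, finitely many paths suffice. Traverse each of them from $(0,0)$ and back, with a smooth periodic parameter $s$. Then add a small positive multiple of $(P^0,P^0(-\cdot))$, which preserves strict inequalities on compact sets. We obtain $P_\pm(s,x)$ with positive integrals in $x$ such that $\mp Y>0$ on the support of $P_\pm$ in $(s,x)$. We also obtain phases $s_{\pm,j}$ and closed intervals $E_{\pm,j}\subset\operatorname{int}Z_\pm^1$, whose interiors cover $\operatorname{supp}z_\pm$, such that $\Delta(s_{\pm,j},\cdot)<0$ on $E_{\pm,j}$.

On $Z_\pm$ choose smooth periodic cutoff functions $\chi_1,\chi_2$ with values in $[0,1]$ as follows:

- $\chi_1=1$ on $\operatorname{supp}P_\mp$, and its support lies in $\{\pm Y>0,\ |x\mp\ell|<1\}$;
- $\chi_2=1$ on all sets $\{s_{\pm,j}\}\times E_{\pm,j}$, and its support lies in $\{\Delta<0,\ |x\mp\ell|<1\}$.

Define on $Z_\pm$

$$v_\mp=\Theta(1-\chi_1),\quad v_\pm=v_\mp\pm Y,\qquad\tau_\pm=\pm\Theta(1-\chi_2),\quad\tau_\mp=\tau_\pm\mp\Delta.$$

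For large $\Theta$, (a) and (b) hold with some $m>0$. A partition of unity gives (c). Finally, define $h_1,h_2$ by (16) for the sign $+$. Since $v_+-v_-=Y$ and $\tau_+-\tau_-=\Delta$, (16) also holds for the sign $-$. ■

**3.4. Oscillating fields from affine loads.** For a small $\eta>0$ put

$$a=a(t)=e^{-\eta^2/t}.$$

The functions of Lemma 4 will be evaluated at $s=1/t$, and we want to generate the field $a\,(h_1,h_2)$. A slip $w$ supported in $(-1,1)$ produces on $Z$ the field

$$(\beta H_Lw,\Lambda w)=\int\Phi_y\,w(y)\,\mathrm dy,\qquad\Phi_y(x)=\Big(\frac{\beta R(x)}{\pi R(y)(x-y)},\ -\frac1{\pi(x-y)^2}\Big).$$

The next lemma is an approximation result of Runge type.

**Lemma 5.** *There are finitely many distinct points $y_i\in(-1,1)$, signs $\varsigma_i=\pm1$ and functions $M_i(t)=a(t)\omega_i(1/t)$, $i\ge1$, with smooth periodic $\omega_i$, such that $M_i''>0$ and $M_i'''>0$ on some interval $(0,t_*]$, and*

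$$\Big\|\sum_i\varsigma_iM_i\Phi_{y_i}-a\,(h_1,h_2)\Big\|_{C^4(Z)}\le\tfrac12\eta^2a.\tag{17}$$

*Proof.* We claim that the $\Phi_y$, $|y|<1$, span a dense subspace of $C^4(Z)^2$. Let a continuous functional $(\nu_1,\nu_2)$ annihilate them. The functions

$$g_1(y)=\langle\nu_1,R(x)(x-y)^{-1}\rangle,\qquad g_2(y)=\langle\nu_2,(x-y)^{-2}\rangle$$

are holomorphic in the connected set $\mathbb C\setminus Z$, and $\beta g_1=Rg_2$ on $(-1,1)$. Hence $\beta^2g_1^2=(L^2-y^2)g_2^2$ in $\mathbb C\setminus Z$. Unless both functions vanish identically, the two sides have zeros of different parity at $y=L$. Thus $g_1=g_2=0$. Expansion at infinity shows that $R\nu_1$ and $\nu_2$ annihilate all polynomials, which proves the claim.

A partition of unity in $s$ now gives points $y_i$ and smooth periodic $\tilde\omega_i$ such that $\sum\tilde\omega_i(s)\Phi_{y_i}$ is within $\eta^2/4$ of $(h_1,h_2)$ for all $s$. Give these points the sign $+1$ and put $\omega_i=\Theta+\tilde\omega_i$. With $s=1/t$,

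$$M_i^{(j)}(t)=a(t)\,s^{2j}\big[(\eta^2-\partial_s)^j\omega_i(s)+O(1/s)\big].$$

For large $\Theta$ the second and third derivatives are therefore positive near $t=0$. To cancel the constants $\Theta$, add next to each $y_i$ a second point with the sign $-1$ and the coefficient $\omega\equiv\Theta$. If these points are close enough to the original ones, the extra error is at most $\eta^2/4$. ■

Each $M_i$ is the total slip of an exact solution with an affine load. The formula below is the classical superposition of flat punch solutions (see Barber, 2018), with displacement and traction exchanged.

**Lemma 6.** *Let $M=M_i$. There are $q^0,q^1\in C^\infty[-t_*,t_*]$, with $q^0(0)=0$ and $q^0>0$ elsewhere, and functions $0\le W(t,\cdot)\in H^1(\mathbb R)$, $0<t<t_*$, with the following properties. The function $W$ is nondecreasing in $t$ and is supported in $[-t,t]$. It satisfies $\int W\,\mathrm dx=M(t)$ and $\|W(t,\cdot)\|_\infty\to0$ as $t\to0$. Moreover,*

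$$\Lambda W+q^0-tq^1\ge0\ \text{ in }(-t_*,t_*),\quad\text{with equality in }(-t,t).$$

*Proof.* Put $\kappa=M''/\pi$ and

$$W(t,x)=\int_{|x|}^t\frac{(t-r)\kappa(r)}{\sqrt{r^2-x^2}}\,\mathrm dr\qquad\text{for }|x|<t.$$

The monotonicity and the value of the integral follow directly. Since $\kappa(r)\le Cr$, we have $W\le Ct^2$.

The Hilbert transform of $(r^2-x^2)^{-1/2}\mathbf 1_{|x|<r}$ is $\operatorname{sgn}(x)(x^2-r^2)^{-1/2}\mathbf 1_{|x|>r}$. Thus $HW$ is odd and, for $x>0$,

$$HW=\int_0^{\pi/2}(t-x\sin\theta)^+\,\kappa(x\sin\theta)\,\mathrm d\theta.$$

This function is Lipschitz and its derivative is $O(x^{-2})$, so $W\in H^1$. For $j=0,1$ and $x>0$ put

$$\Psi_j(x)=\int_0^{\pi/2}(x\sin\theta)^{1-j}\kappa(x\sin\theta)\,\mathrm d\theta.$$

Since $\kappa$ vanishes to infinite order at zero, the odd extensions of $\Psi_j$ are smooth. Let $q^j=\Psi_j'$. For $0<x<t_*$,

$$HW+\Psi_0-t\Psi_1=\int_0^{\pi/2}(x\sin\theta-t)^+\,\kappa(x\sin\theta)\,\mathrm d\theta.$$

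The right-hand side vanishes for $x\le t$. It is nondecreasing in $x$, because $\kappa$ is positive and increasing. The same properties give $q^0>0$ for $x\ne0$. ■

**3.5. Choice of the data.** Let $\varepsilon>0$ be less than one tenth of $t_*$ and of all distances between the points $y_i,-1,1$. Require also that $\beta_1q_i^0\le g$ on $[-3\varepsilon,3\varepsilon]$. For $i\ge1$ put

$$I_i=(y_i-3\varepsilon,y_i+3\varepsilon),\qquad F_i=(q_i^0-tq_i^1)(\cdot-y_i).$$

Choose a gap $V$, a pressure $\bar p$ and a shear $\bar\tau=\bar\tau_0+t\bar\tau_1$. All are smooth on $\bar\Gamma_2$ and constant outside $\{|x|\le L+1\}$, and they satisfy:

- $V\ge0$, and $V>0$ exactly on $O\setminus(Z_+^3\cup Z_-^3)$;
- $\bar p\ge0$, and $\bar p=0$ exactly on $\bar O$;
- $\bar\tau=\mp g$ on $Z_\pm^3$, and $\bar\tau=\varsigma_i(-g+\beta_1F_i)$ on $I_i$;
- $|\bar\tau_0|<g$ outside $Z_\pm^3$ and the points $y_i$;
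- $\mp\bar\tau_0\ge0$ on $Z_\pm$, and $\operatorname{supp}\bar\tau_1\subset(-1,1)$.

On a smooth boundary, the displacement and the traction of a smooth field can be prescribed independently. Hence there is a smooth field $\bar u=u_0+tu_1$, supported in $\mathcal N$, whose boundary displacement is $(-u_N,u_T)=(V,0)$ on the segment and zero elsewhere, and for which $(-\sigma_N,\sigma_T)=(\bar p,\bar\tau)$ on $\Gamma_2$. Define

$$f_0+tf_1=-\operatorname{div}\sigma(\bar u).$$

These data do not depend on $\Omega$, and $u_0$ satisfies the hypotheses of Lemma 1.

The field $\bar u(t_k)+E_\Omega U$ with $U=(v,w)$ has the tractions $(p,\tau)=(\bar p,\bar\tau)+AU$. It is the solution of the $k$-th implicit step provided that

$$v+V\ge0,\qquad p\ge0,\qquad\langle p,v+V\rangle=0,\tag{18}$$

$$|\tau|\le g,\qquad\tau(w-w^{k-1})+g|w-w^{k-1}|=0.\tag{19}$$

Call a time $t>0$ *marked* if $1/t\in s_{\pm,j}+\mathbb Z$ for some sign and some $j$. Let $[t]_{\pm,j}$ be the largest time $t'\le t$ with $1/t'\in s_{\pm,j}+\mathbb Z$. Put

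$$\hat w_\pm(t)=\sum_ja([t]_{\pm,j})\,z_{\pm,j}.$$

Since $e^{-\eta^2}a(t)\le a([t]_{\pm,j})\le a(t)$, we have

$$\|\hat w_\pm-az_\pm\|_{C^2}+\|\Lambda(\hat w_\pm-az_\pm)\|_\infty\le C\eta^2a.\tag{20}$$

Finally, fix $0\le\varphi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and put $\varphi_\pm=\varphi(\cdot\mp\ell)$.

**3.6. Two families of discrete solutions.**

**Lemma 7.** *The parameters $\ell,L,\eta,\varepsilon,\delta,\mathcal T$ can be chosen so that the following holds for all $\Omega\in\mathcal U$, both signs, and every partition containing all marked times in $[t_0,\mathcal T]$. The solution of the implicit scheme with $w^{-1}=\hat w_\pm(t_0)$ satisfies, at every $t_k$,*

$$p=0\ \text{ in }\operatorname{int}Z_\pm,\qquad\langle p,\varphi_\mp\rangle\ge\tfrac12m\,a(t_k).\tag{21}$$

*Proof.* The reflection $(x,w,\tau)\mapsto(-x,-w,-\tau)$ exchanges the signs and preserves every property used below. It suffices to treat the sign $+$ and to take parameters that serve both cases.

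The parameters are chosen in the order listed, with $\ell,L$ large and the others small. We distinguish three kinds of constants:

- $C_*$ depends only on $\beta$;
- $C$ may also depend on $\ell$, $L$ and the objects of Lemma 4;
- $C'$ may further depend on $\eta$ and the objects of Lemmas 2 and 5, but not on $\varepsilon$ or $\delta$.

In particular, we may assume $C\eta^2\le\eta/\ell$. The symbol $o(\cdot)$ refers to $t\to0$ with the other parameters fixed. All estimates are uniform in $\Omega$, the partition and the auxiliary functions introduced next.

Put $X=(-L-3,L+3)$, $I_0=\operatorname{int}Z_+^3$, $\varsigma_0=1$ and

$$F_0=a\,(\tau_+/\beta_1-\Lambda z_+).$$

At time $t=t_k$, let $\mathcal B_k$ be the set of all tuples $(d,\zeta_0,\zeta_1,\dots)$ with

$$\|d\|_{C^4(\bar X)}\le\eta^2a,\qquad\|\zeta_0\|_{C^2(\bar I_0)}\le\eta a,\qquad\|\zeta_i\|_{C^2(\bar I_i)}\le a/\varepsilon\quad(i\ge1).$$

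For such a tuple, solve the scalar problems

$$w_i=S_{I_i}(w_i^{k-1},F_i+\zeta_i),\qquad w=\sum_{i\ge0}\varsigma_iw_i,\qquad v=S_X(-V,\ \beta w'+\bar p+d).\tag{22}$$

Here $w_0^{-1}=\hat w_+(t_0)$ and $w_i^{-1}=0$ for $i\ge1$. We argue by induction, assuming that the slips at every earlier step $k'$ are given by (22) for some element of $\mathcal B_{k'}$. We shall find an element of $\mathcal B_k$ for which $U=(v,w)$ satisfies (18)–(19).

*Step 1. The slips.* For $i\ge1$ apply Lemma 3 with $r=\varepsilon$, $\theta_k=a/\varepsilon$ and the reference solution $W_i(t_k,\cdot-y_i)$ of Lemma 6. The margin condition holds for small $\mathcal T$, since $q_i^0$ is positive for $\varepsilon\le|x|\le3\varepsilon$. Using also (12), we obtain

$$\operatorname{supp}w_i\subset(y_i-2\varepsilon,y_i+2\varepsilon),\quad\Big|\int w_i-M_i\Big|\le8\varepsilon a,\quad\|w_i\|_{W^{1,\infty}}=o(1),\quad\Lambda w_i\le o(1).\tag{23}$$

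Put $\varrho_1=\beta H_L(w-w_0)-ah_1$ and $\varrho_2=\Lambda(w-w_0)-ah_2$. Since $w_i\ge0$, (17) and (23) give, for small $\varepsilon$,

$$\|(\varrho_1,\varrho_2)\|_{C^4(Z)}\le\tfrac12\eta^2a+C'\varepsilon a\le\eta^2a.\tag{24}$$

The partition contains the marked times. By Lemma 4(b),(c), the sequence $\hat w_+(t_k)$ therefore solves the scalar scheme on $I_0$ with the load $a\tau_+/\beta_1-\Lambda\hat w_+$. Its margin outside $Z_+^1$ is at least $ma$. By (20), this load differs from $F_0+\zeta_0$ by at most $2\eta a$. For small $\eta$, Lemma 3 applies with $r=1$ and $\Theta_k=Ca$. Together with (12) and (20), it shows that $e=w_0-az_+$ satisfies

$$\operatorname{supp}e\subset Z_+^2,\qquad|e|\le5\eta a,\qquad|e'|\le C\sqrt\eta\,a,\qquad\Lambda e\le C\sqrt\eta\,a.\tag{25}$$

In particular, $\|w\|_{L^1}\le C'a$.

*Step 2. The opening.* Put $\tilde v=\beta H_Lw+aGP_+$ and $\psi=v-\tilde v$. The multiplier of the last problem in (22) is $\tilde p=\Lambda v+\beta w'+\bar p+d\ge0$. It satisfies

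$$\tilde p=\Lambda\psi+aP_++d\quad\text{in }O.\tag{26}$$

By (16), $\tilde v=av_++\beta H_Le+\varrho_1$ on $Z$. Hence (15), (24) and (25) give, for small $\eta$,

$$\theta:=\|\tilde v-av_+\|_{C^4(Z_-)}\le C_*\eta a/\ell,\qquad\tilde v\ge\tfrac12ma\ \text{ on }Z\setminus Z_-^1.\tag{27}$$

Moreover, $\tilde v=o(1)$ uniformly, and $|\tilde v|\le C'aR$ for $|x|\ge L/2$. For each $r>0$, the gap $V$ has a positive lower bound on $\{|x|\le L-r\}\setminus Z$. Since $r$ is arbitrary,

$$-V-\tilde v\le\theta+o(a)\quad\text{in }O.\tag{28}$$

Next we bound $v$ outside $O$. Take $\chi\in C_c^\infty(O)$ equal to one on $[-L/2,L/2]$. For $0<r<1/2$ put

$$\bar v=\beta\chi Hw+C'a\,b_{L+r,L+2r}.$$

The function $\Lambda(\chi Hw)+w'=-\Lambda((1-\chi)Hw)$ is bounded by $C\|w\|_{L^1}$. Outside $[-2,2]$ we have $Hw=O(a)$, while on $[-2,2]$ we have $Hw=o(1)$ and $V>0$. Also $\bar p$ has a positive lower bound for $|x|\ge L+r$. Thus $\bar v$ is a supersolution for small $t$, if the constant $C'$ in its definition is large. This constant does not depend on $r$. It follows that

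$$\operatorname{supp}v\subset[-L-1,L+1],\qquad0\le v\le o(a)\ \text{ outside }O.\tag{29}$$

Let $\theta_1=\theta+o(a)\ge0$ dominate the upper bounds in (28) and (29), and put $\xi=(\psi-\eta^2aR-\theta_1)^+$. Then $\xi\in\tilde H(O)$ and $\xi\le v+V$, so $\langle\tilde p,\xi\rangle=0$. By (11) and (26),

$$\langle\Lambda\xi,\xi\rangle\le\langle-aP_+-d-\eta^2a,\ \xi\rangle\le0.$$

Hence $\xi=0$. Now put $\xi=(-\psi-\eta^2aR-\theta)^+$. This function vanishes outside $O$. It also vanishes on $\operatorname{supp}P_+$, where $v\ge0$ and $v_+=0$. Therefore

$$\langle\Lambda\xi,\xi\rangle\le\langle-\tilde p+d-\eta^2a,\ \xi\rangle\le0,$$

and again $\xi=0$. For small $\mathcal T$ we conclude that

$$\|\psi\|_{L^\infty(\mathbb R)}\le\theta+L\eta^2a+o(a)\le C_*\eta a/\ell.\tag{30}$$

By (27) and (30), $v\ge ma/4$ on $Z\setminus Z_-^1$. On $[-L/2,L/2]\setminus Z$ we have $v=o(1)$, so $v+V$ has a positive lower bound there. Thus $\tilde p=0$ and $\Lambda\psi=-d$ in $(-L/2,L/2)\setminus Z_-^1$. Interior Schauder estimates for $\Lambda$ give

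$$\|\psi\|_{C^4(Z_+^4\cup[-1,1])}\le C_*\big(\|\psi\|_\infty+\|d\|_{C^4}\big)\le C_*\eta a/\ell.\tag{31}$$

In $\operatorname{int}Z_-$ we have $v\ge0$ and $v\tilde p=0$. There $\psi$ solves an obstacle problem with the obstacle $-\tilde v$ and the load $aP_++d$. By (13), $\|\psi\|_{C^{1,\alpha}(Z_-^4)}\le Ca$. Interpolation with (30) yields

$$|\psi'|\le C\eta^{\alpha/(1+\alpha)}a\quad\text{on }Z_-^4.\tag{32}$$

Finally, (26) and (30) give $\langle\tilde p,\varphi_-\rangle\ge ma-C\eta a$. Thus $\tilde p$ satisfies (21).

*Step 3. The fixed point.* For a test function $\xi\in C^1(\mathbb R)$ we have

$$\int\xi\,H_Lw=-\int(w/R)\,H(R\xi),\qquad|H(R\xi)|\le C\|\xi\|_{C^1}.$$

Hence $\|U\|_*\le C'a$. For small $\delta$, Lemma 2 gives $\|QU\|_{C^5}\le\eta^2a$.

Let $(p,\tau)=(\bar p,\bar\tau)+AU$ be the true tractions. Define a new tuple by

$$d^{\rm new}=(QU)_1,\qquad g+\varsigma_i\tau=\beta_1\big(\Lambda w_i+F_i+\zeta_i^{\rm new}\big)\ \text{ in }I_i.\tag{33}$$

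From (10) and (16) we get, on $Z$,

$$\tau-\bar\tau=a\tau_++\beta_1\Lambda e+\mathcal E,\tag{34}$$

$$\mathcal E=-\beta^2(H_Le-He)'-\beta\psi'-\beta\varrho_1'+\varrho_2+(QU)_2.$$

Therefore $\beta_1\zeta_0^{\rm new}=\mathcal E$. By (15), (24), (25) and (31),

$$\|\mathcal E\|_{C^3(Z_+^4)}\le C_*\eta a/\ell\le\beta_1\eta a.\tag{35}$$

The last inequality determines the choice of $\ell$. For $i\ge1$,

$$\beta_1\varsigma_i\zeta_i^{\rm new}=\beta_1\Lambda(w-\varsigma_iw_i)-\beta^2(H_Lw-Hw)'-\beta a(GP_+)'-\beta\psi'+(QU)_2.$$

The distance from $I_i$ to the other slip zones has a lower bound independent of $\varepsilon$. Hence $\|\zeta_i^{\rm new}\|_{C^3(\bar I_i)}\le C'a\le a/\varepsilon$ for small $\varepsilon$.

The map (33) thus sends $\mathcal B_k$ into itself. Its image is bounded with one more derivative, so it is relatively compact. The solutions of (22) depend continuously in $H^{1/2}$ on the tuple. The map is therefore continuous in the sense of distributions and, by compactness, in norm. Schauder's theorem gives a fixed point.

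*Step 4. The contact conditions.* At the fixed point, $p=\tilde p$ in $X$. Outside $\{|x|<L+2\}$, Lemma 2 and (29) give $p=\bar p+o(1)>0$. This proves (18).

In $I_i$, the function $g+\varsigma_i\tau$ is $\beta_1$ times the multiplier of the problem for $w_i$. It is nonnegative, and by (23) and (25) it is at most $g+o(1)\le2g$. It vanishes almost everywhere on $\{w_i>w_i^{k-1}\}$. Thus (19) holds in every $I_i$.

Outside these intervals $w=w^{k-1}=0$, and $\tau$ is continuous off $\operatorname{supp}w$ by (13). It remains to check $|\tau|\le g$ in three regions.

- On $Z_+^4\setminus I_0$ we have $|\Lambda e|\le C_*\eta a$. By (34), (35) and Lemma 4(b), $0\le\tau-\bar\tau\le Ca$. Here $-g\le\bar\tau\le0$.
- On $Z_-^4$, (32) gives $|\beta_1\Lambda e+\mathcal E|\le C\eta^{\alpha/(1+\alpha)}a$. By (34) and Lemma 4(b), $-Ca\le\tau-\bar\tau\le0$ for small $\eta$. Here $0\le\bar\tau\le g$.
- On the rest of $\Gamma_2$ we have $\sup|\bar\tau_0|<g$, and the distance to $\operatorname{supp}w$ is at least $\varepsilon$. Apply (13) with the obstacle $-V$ and the load $\bar p+d$. It bounds $v$ in $C^{1,\alpha}$ on the part of this region in $\{|x|\le L+2\}$. Since $v=o(1)$, we get $v'=o(1)$. Lemma 2 then gives $\tau=\bar\tau_0+o(1)$ in the whole region.

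For small $\mathcal T$, (19) follows. The field $\bar u(t_k)+E_\Omega U$ is therefore the unique solution of the $k$-th step. This completes the induction, and (21) was obtained in Step 2. ■

**3.7. Proof of Theorem 1.** Take the parameters of Lemma 7. On the segment, $\sigma_N=-p$. Choose a constant vector $\mathbf b$ with nonpositive components and $\mathbf b\cdot n=1$; in the coordinates of Section 3.1, in which the components of $\phi$ are taken, $\mathbf b=(0,-1)$. Let $\phi$ be $\mathbf b$ times a nonnegative smooth extension of $\varphi_-$ supported in the half-disc, scaled so that $\|\phi\|_{H^1(D)}\le1$. Then

$$J_\phi(u)=\mathcal A(u,\phi)-\int_\Omega f\cdot\phi=-c\,\langle p,\varphi_-\rangle,$$

with $c>0$ independent of $\Omega$. In particular, $J_\phi$ passes to the limit in Lemma 1. Put $c_0=cm/2$.

Take partitions as in Lemma 7 with $t_0$ and the step size tending to zero. The initial slips $\hat w_\pm(t_0)$ tend to zero in $L^1$. Lemma 1(ii) yields solutions $u_\pm$ with the same initial state $u_0$, and (21) gives assertion (i) with $\gamma_0=\eta^2$.

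For (ii), add the given time $t$ to each partition and start the scheme from

$$w^{-1}=\theta\,\hat w_+(t_0)+(1-\theta)\,\hat w_-(t_0),\qquad0\le\theta\le1.$$

By Lemma 1(i), the discrete value of $J_\phi$ at time $t$ is continuous in $\theta$. It is zero for $\theta=0$ and at most $-c_0a(t)$ for $\theta=1$. For each partition, choose $\theta$ giving the prescribed value. Lemma 1(ii) provides a solution with this value.

So far $\mathcal T$ is small. The problem is rate independent, so a linear change of time gives any prescribed $\mathcal T$. Only $f_1$ and $\gamma_0$ are rescaled. ■

**Remark 1.** The field $tu_0$, $0\le t\le1$, solves the problem with the force $tf_0$ and zero initial state. Hence uniqueness also fails for an initially unstressed body subjected to two consecutive linear load ramps.

## 4. Finite-dimensional models

A finite element model with nodal contact conditions, condensed to the contact nodes, has the form

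$$(p,\tau)=\mathsf A\,(v,w)+\mathsf F_0+t\,\mathsf F_1,$$

$$v_i\ge0,\quad p_i\ge0,\quad p_iv_i=0,\qquad|\tau_i|\le g_i,\quad\tau_i\dot w_i+g_i|\dot w_i|=0,\tag{36}$$

where $\mathsf A$ is symmetric and positive definite. The following observation is in the spirit of the results for analytic loads cited in Section 1. It shows that Theorem 1 has no counterpart in such models.

**Proposition 1.** *The system (36) has at most one Lipschitz solution $U=(v,w)$ with a given initial state.*

*Proof.* It suffices to show that a solution is determined for a short time after any instant, say $t=0$. Let $U^*(t)$ be the result of a single implicit step from $U(0)$ to time $t$. It solves a strictly convex, piecewise quadratic problem whose linear term is affine in $t$. Hence it is continuous and piecewise affine in $t$, with $U^*(0)=U(0)$. On its first affine piece it solves (36).

Put $E=\frac12\mathsf A(U-U^*)\cdot(U-U^*)+p^*\cdot v$. Since

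$$0\le p^*\cdot v\le-(p-p^*)\cdot(v-v^*),$$

we have $E=O(t^2)$. The friction law is monotone, and $p\cdot\dot v=p^*\cdot\dot v^*=0$ almost everywhere. Therefore

$$\dot E\le\dot p^*\cdot v-p\cdot\dot v^*.$$

If $\dot v_i^*<0$, then $v_i(0)>0$, so $p_i=0$ for small $t$. Thus $p\cdot\dot v^*\ge0$. Also $t\dot p^*=p^*-p^*(0)\le p^*$. It follows that $\dot E\le E/t$. The function $E/t$ is nonnegative, nonincreasing and tends to zero as $t\to0$. Hence $E=0$ and $U=U^*$ for small $t$. ■

## 5. Conclusions

Under the assumptions (A1)–(A2), the quasistatic Signorini problem with Tresca friction for a homogeneous isotropic plane body can have a continuum of solutions, although the load is smooth and applied at a constant rate. A topology optimization problem based on this model therefore needs a restriction on the loads or a rule for selecting the state. The difficulty is not visible on a fixed mesh with nodal contact conditions, where the solution is unique.

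The data are specially constructed, and no claim is made about typical loads or about differentiability along a selected branch of solutions. Assumption (A1) excludes the stress singularities at junctions of the contact and traction-free boundaries, and such junctions are not treated here. The construction also uses the fact that the friction law (4) remains in force where the contact is open. It does not apply to Coulomb friction.

## References

Andersson, L.-E. (2000). Existence results for quasistatic contact problems with Coulomb friction, *Applied Mathematics and Optimization* **42**(2): 169–202.

Andersson, L.-E. and Klarbring, A. (2001). A review of the theory of static and quasi-static frictional contact problems in elasticity, *Philosophical Transactions of the Royal Society A* **359**: 2519–2539.

Ballard, P. (1999). A counter-example to uniqueness in quasi-static elastic contact problems with small friction, *International Journal of Engineering Science* **37**(2): 163–178.

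Ballard, P. and Basseville, S. (2005). Existence and uniqueness for dynamical unilateral contact with Coulomb friction: A model problem, *ESAIM: Mathematical Modelling and Numerical Analysis* **39**(1): 59–77.

Ballard, P. and Iurlano, F. (2025). Transition from continuous to jumping solutions in 2D quasi-static elastic contact problems with Coulomb friction: The mathematics underlying the onset of brake squeal, preprint, cvgmt.sns.it.

Barber, J.R. (2018). *Contact Mechanics*, Springer, Cham.

Brokate, M., Krejčí, P. and Schnabel, H. (2004). On uniqueness in evolution quasivariational inequalities, *Journal of Convex Analysis* **11**(1): 111–130.

Caffarelli, L.A. (1979). Further regularity for the Signorini problem, *Communications in Partial Differential Equations* **4**(9): 1067–1075.

Caffarelli, L.A., Salsa, S. and Silvestre, L. (2008). Regularity estimates for the solution and the free boundary of the obstacle problem for the fractional Laplacian, *Inventiones Mathematicae* **171**(2): 425–461.

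Charles, A. and Ballard, P. (2014). Existence and uniqueness of solutions to dynamical unilateral contact problems with Coulomb friction: The case of a collection of points, *ESAIM: Mathematical Modelling and Numerical Analysis* **48**(1): 1–25.

Duvaut, G. and Lions, J.L. (1972). *Les inéquations en mécanique et en physique*, Dunod, Paris.

Han, W. and Sofonea, M. (2002). *Quasistatic Contact Problems in Viscoelasticity and Viscoplasticity*, AMS/IP, Providence, RI.

Hild, P. (2003). An example of nonuniqueness for the continuous static unilateral contact model with Coulomb friction, *Comptes Rendus Mathématique* **337**(10): 685–688.

Mielke, A. and Theil, F. (2004). On rate-independent hysteresis models, *Nonlinear Differential Equations and Applications* **11**(2): 151–189.

Myśliński, A. (2012). Topology optimization of quasistatic contact problems, *International Journal of Applied Mathematics and Computer Science* **22**(2): 269–280.

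Rocca, R. and Cocu, M. (2001). Existence and approximation of a solution to quasistatic Signorini problem with local friction, *International Journal of Engineering Science* **39**(11): 1233–1255.

Silvestre, L. (2007). Regularity of the obstacle problem for a fractional power of the Laplace operator, *Communications on Pure and Applied Mathematics* **60**(1): 67–112.

Sokołowski, J. and Żochowski, A. (1999). On the topological derivative in shape optimization, *SIAM Journal on Control and Optimization* **37**(4): 1251–1272.

Sokołowski, J. and Żochowski, A. (2005). Modelling of topological derivatives for contact problems, *Numerische Mathematik* **102**(1): 145–179.
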